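# Greedy-Step Value Iteration by One Telescoping Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy-Step Value Iteration, introduced by Wang, Wu, He and Tan, backs up the best multi-step return offered by a set of behavior policies. Its main theorem says that $Q^*$ is the only fixed point, that the iteration always converges, and that an underestimate improves by a factor $\gamma^{m+1}$ when the behavior policies can act optimally for $m$ steps. Existing proofs treat the fixed point, the contraction property and the rate separately. We obtain all three conclusions from one telescoping sum, using only the one-step Bellman Optimality Equation. The same sum gives the exact rate for underestimates. It also avoids two steps of the original proof that fail on two-state examples.

## 1 Introduction

Multi-step returns carry reward information over many transitions in one update. With off-policy data, they also carry the mistakes of the policy that collected the data. Wang et al. [1] address this by maximizing over behavior policies and bootstrapping steps. Their Greedy-Step Operator converges to the optimal value function without off-policy correction.

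Their analysis has four stages. They rewrite the operator through compositions of Bellman operators, check by monotonicity that it fixes $Q^*$, prove a contraction lemma, and compare it with repeated value iteration to get the faster rate. The later treatment [2] proves convergence by a contraction estimate, Banach's theorem and a separate fixed-point check.

We replace these stages with a formula for the error after one update. Each return differs from the optimal value, in expectation, by a discounted terminal error minus the cost of its suboptimal actions. Since that cost is nonnegative, no return is too large. Since some return has no such cost, the maximum is not too small. The telescoping sum behind this formula is known (Section 5). Our contribution is to show that, placed under the maximum, it proves the whole theorem.

Theorem 1 below contains Theorems 1, 2, 3 and 5 of [1], for stochastic transitions and arbitrary behavior policies. Two statements of [1] need qualification. The rate $\gamma^{m+1}$ requires a maximal step of at least $m+1$, which the original proof uses tacitly and which we show is necessary. The side result that the operator always does at least as well as one-step value iteration [1, Theorem 4] is false as stated. We give a counterexample and prove corrected versions.

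## 2 Preliminaries

Consider a Markov decision process (MDP) with finite state and action spaces $\mathcal S,\mathcal A$, transition kernel $\mathcal T$, mean reward $r(s,a)$ and discount $\gamma\in(0,1)$. Norms are supremum norms, and inequalities between functions are pointwise. The Bellman Optimality Operator is

$$
\mathcal Bq(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim\mathcal T(\cdot|s,a)}\Big[\max_{a'}q(s',a')\Big].
$$

As in [1], we start from the classical equation $Q^*=\mathcal BQ^*$ [3, Chapter 6]. Put $V^*(s)=\max_aQ^*(s,a)$, and define the *gap* $\Delta(s,a)=V^*(s)-Q^*(s,a)\ge0$. The equation then reads

$$
r(s,a)=V^*(s)-\gamma\,\mathbb E_{s'\sim\mathcal T(\cdot|s,a)}\big[V^*(s')\big]-\Delta(s,a).\tag{1}
$$

An action is *optimal* if its gap is zero. An optimal policy $\pi^*$ takes only such actions.

## 3 Greedy-Step Value Iteration

Fix a nonempty set $\widehat\Pi$ of possibly stochastic behavior policies and an integer $N\ge1$. The $n$-step return and the Greedy-Step Operator of [1] are

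$$
R_n^q=\sum_{t=0}^{n-1}\gamma^tr(s_t,a_t)+\gamma^n\max_aq(s_n,a),
\qquad
\mathcal Gq(s_0,a_0)=\mathbb E_{s_1}\Big[\max_{\pi\in\widehat\Pi}\,\max_{1\le n\le N}\mathbb E_\pi\big[R_n^q\big]\Big].\tag{2}
$$

Here $s_1\sim\mathcal T(\cdot|s_0,a_0)$. The expectation $\mathbb E_\pi$ is conditional on $(s_0,a_0,s_1)$, with $a_1,a_2,\dots$ drawn from $\pi$. If $\widehat\Pi$ is infinite, its maximum is read as a supremum.

The faster rate uses the following condition.

**Condition $(C_m)$.** From every state, some policy in $\widehat\Pi$ almost surely takes optimal actions at its first $m$ steps.

Wang et al. assume that, from every state, some behavior policy agrees with $\pi^*$ wherever it can go within $m$ steps. This implies $(C_m)$. For the rate $\gamma^2$, they assume that at each state some behavior policy agrees with $\pi^*$. This implies $(C_1)$.

**Theorem 1 (Greedy-Step Equation, convergence and exponential rate).** *For every $\widehat\Pi$, every $N\ge1$, every $q\in\mathbb R^{\mathcal S\times\mathcal A}$ and every $k\ge1$:*

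*(a) $\mathcal Gq=q$ if and only if $q=Q^*$.*

*(b) $\|\mathcal G^kq-Q^*\|\le\gamma^k\|q-Q^*\|$. In particular, $\mathcal G^kq\to Q^*$.*

*(c) If $q\le Q^*$ and $(C_m)$ holds with $m+1\le N$, then $\|\mathcal G^kq-Q^*\|\le\gamma^{(m+1)k}\|q-Q^*\|$.*

*Proof.* Let $\varepsilon=\|q-Q^*\|$ and $e(s)=\max_aq(s,a)-V^*(s)$, so that $|e|\le\varepsilon$. Substitute (1) for the rewards at times $1,\dots,n-1$. The values of $V^*$ telescope, leaving

$$
\mathbb E_\pi\big[R_n^q\big]=r(s_0,a_0)+\gamma V^*(s_1)+c_{\pi,n},
\qquad
c_{\pi,n}=\mathbb E_\pi\Big[\gamma^ne(s_n)-\sum_{t=1}^{n-1}\gamma^t\Delta(s_t,a_t)\Big].\tag{3}
$$

The term $r(s_0,a_0)+\gamma V^*(s_1)$ does not depend on $(\pi,n)$, and its mean over $s_1$ is $Q^*(s_0,a_0)$. Hence

$$
(\mathcal Gq-Q^*)(s_0,a_0)=\mathbb E_{s_1}\Big[\max_{\pi,n}c_{\pi,n}\Big].\tag{4}
$$

Since $\Delta\ge0$, every $c_{\pi,n}$ is at most $\gamma\varepsilon$. Also $c_{\pi,1}=\gamma e(s_1)\ge-\gamma\varepsilon$. Thus $\|\mathcal Gq-Q^*\|\le\gamma\varepsilon$, and iterating gives (b). Taking $q=Q^*$ gives $\mathcal GQ^*=Q^*$, while $\mathcal Gq=q$ forces $\varepsilon\le\gamma\varepsilon$ and so $\varepsilon=0$. This is (a).

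In (c) we have $e\le0$, so every $c_{\pi,n}$ is at most $0$. The policy $\pi$ that $(C_m)$ supplies at $s_1$ has zero gaps at times $1,\dots,m$, so $c_{\pi,m+1}\ge-\gamma^{m+1}\varepsilon$. Thus $Q^*-\gamma^{m+1}\varepsilon\le\mathcal Gq\le Q^*$, and iterating gives (c). $\square$

This completes the proof of the main theorem. Nothing later is needed for it.

### 3.1 Theoretical Analysis

Formula (4) answers two further questions: 1) what the best possible rate is; 2) when $\mathcal G$ does at least as well as $\mathcal B$.

**First**, we find the rate. Let $h(s)$ be the largest $n\in\{1,\dots,N\}$ such that some behavior policy, started at $s$, almost surely takes optimal actions at its first $n-1$ steps.

**Theorem 2 (Exact rate).** *Let $\widehat\Pi$ be finite. The least $\rho$ such that $\|\mathcal Gq-Q^*\|\le\rho\|q-Q^*\|$ for all $q\le Q^*$ is*

$$
\rho=\max_{s,a}\ \mathbb E_{s'\sim\mathcal T(\cdot|s,a)}\big[\gamma^{h(s')}\big].
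$$

*Proof.* Choosing $n=h(s_1)$ in the proof of (c) gives $-\gamma^{h(s_1)}\varepsilon\le\max_{\pi,n}c_{\pi,n}\le0$. By (4), the stated $\rho$ is a valid bound.

For equality, take $q=Q^*-\varepsilon$. Then $c_{\pi,n}=-\gamma^n\varepsilon-D$, where $D\ge0$ is the expected discounted sum of gaps. As $(s_1,\pi,n)$ varies, $D$ takes finitely many values. Choose $\varepsilon>0$ below all the positive ones. Every term with $D>0$ is then smaller than $c_{\pi,1}=-\gamma\varepsilon$, and the largest term with $D=0$ is $-\gamma^{h(s_1)}\varepsilon$. So (4) gives $\|\mathcal Gq-Q^*\|=\rho\varepsilon$. $\square$

Thus, for finite $\widehat\Pi$ and $m+1\le N$, the rate $\gamma^{m+1}$ holds exactly when $(C_m)$ holds at the states that can occur as successors.

**Next**, we compare with one-step value iteration. Moving the maximum in (2) outside $\mathbb E_{s_1}$ gives

$$
\widetilde{\mathcal G}q=\max_{\pi,n}\mathbb E_{s_1}\mathbb E_\pi\big[R_n^q\big]=\max_{\pi,n}(\mathcal B^\pi)^{n-1}\mathcal Bq,
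$$

where $\mathcal B^\pi q(s,a)=r(s,a)+\gamma\,\mathbb E_{s',\,a'\sim\pi}[q(s',a')]$. The proofs in [1] identify $\mathcal G$ with $\widetilde{\mathcal G}$. The two agree under deterministic transitions, but not in general (Section 6).

**Theorem 3 (Comparison with one step).** *For every $q$, we have $\|\widetilde{\mathcal G}q-Q^*\|\le\|\mathcal Bq-Q^*\|$. The same holds for $\mathcal G$ if transitions are deterministic or $q\le Q^*$.*

*Proof.* By (3), $\widetilde{\mathcal G}q-Q^*=\max_{\pi,n}\mathbb E_{s_1}[c_{\pi,n}]$. We have

$$
\gamma\,\mathbb E[e(s_n)\mid s_{n-1},a_{n-1}]=(\mathcal Bq-Q^*)(s_{n-1},a_{n-1}).
$$

So each term of the maximum is at most $\gamma^{n-1}\|\mathcal Bq-Q^*\|$, and the term $n=1$ equals $(\mathcal Bq-Q^*)(s_0,a_0)$. This proves the first claim and the deterministic case. If $q\le Q^*$, the choice $n=1$ in (2) and the bound $c_{\pi,n}\le0$ in (4) give $\mathcal Bq\le\mathcal Gq\le Q^*$. $\square$

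## 4 Application to the Methods

The argument also covers the two other forms of the operator in [1].

**Model-based RL.** The state-value iteration replaces $\max_aq(s_n,a)$ in (2) by $V_k(s_n)$ and then maximizes over $a_0$. Put $q(s,a)=Q^*(s,a)+V_0(s)-V^*(s)$. Then $V_k=\max_a\mathcal G^kq(\cdot,a)$ and $\|q-Q^*\|=\|V_0-V^*\|$. So the bound in Theorem 1(b) holds for $\|V_k-V^*\|$, and so does the bound in (c), with $V_0\le V^*$ in place of $q\le Q^*$.

**Model-free RL.** For deterministic MDPs, [1] uses an operator $\widehat{\mathcal G}$ that maximizes $R_n^q$ over steps and over individual trajectories. In this case (1) contains no expectation, so (3) holds along each trajectory. Again every error term is at most $\gamma\varepsilon$, and the one-step term is at least $-\gamma\varepsilon$. Hence $\|\widehat{\mathcal G}q-Q^*\|\le\gamma\|q-Q^*\|$, which is [1, Theorem 6].

### 4.1 Discussion

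**Maximal step.** The restriction $m+1\le N$ cannot be removed. For $q=Q^*-\varepsilon$, every $c_{\pi,n}$ is at most $-\gamma^N\varepsilon$, so no rate below $\gamma^N$ is possible in any MDP. If $m\ge N$, then $(C_m)$ implies $(C_{N-1})$, and Theorem 1 gives the rate $\gamma^N$.

**Contraction between arbitrary functions.** We never used the bound $\|\mathcal Gq-\mathcal Gq'\|\le\gamma\|q-q'\|$. It does hold, also for $\widetilde{\mathcal G}$ and $\widehat{\mathcal G}$, because $|R_n^q-R_n^{q'}|\le\gamma\|q-q'\|$ on every trajectory.

## 5 Related Work

The operator and the conclusions of Theorem 1 are due to Wang et al. [1]. The closest later work is Highway Reinforcement Learning [2], whose operator compares each $n$-step estimate with the one-step estimate before averaging over policies and steps. Our proof of (a) and (b) applies to that operator too. It needs only that each maximum contains a one-step term.

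Equation (1) is potential-based reward shaping [4] with potential $V^*$. Summing it along a trajectory is the calculation behind the performance difference lemma [5]. The resulting lower bounds on $Q^*$ underlie optimality tightening [6], lower-bound Q-learning [7] and Long-Horizon Q-learning [8]. Ghanem and Ghogho [9] state a pathwise form of (3) at $q=Q^*$. They use it to bound the bias of a fixed-step expectile operator, and prove contraction separately. We keep the terminal error inside the sum, so that it gives the convergence rate as well as the fixed point.

Estimating the distance to $Q^*$ directly is also an established device. It is used in [10] and recorded as a convergence criterion in [2]. In the options literature, planning with extended actions alongside primitive ones is studied in [11]. Mann, Mannor and Precup [12] show that long options and pessimistic estimates speed up value iteration, which is the mechanism of Theorem 1(c). Related accelerations by lower bounds on the optimal value appear in [13, 14].

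Table 1 compares the proofs. The earlier ones are not long, and the saving is in the number of separate arguments and supporting facts.

| Conclusion | Earlier argument | This paper |
|---|---|---|
| Working form of the operator | Compositions $(\mathcal B^\pi)^{n-1}\mathcal B$ [1, 2] | Telescoping sum (3) |
| Convergence | Contraction lemma, from contraction of $\mathcal B$ and $\mathcal B^\pi$ [1] | $\Delta\ge0$ and the term $n=1$ |
| $Q^*$ is a fixed point | Separate verification [1, 2] | Same inequality |
| Uniqueness | Contraction lemma [1], with Banach's theorem [2] | Same inequality |
| Rate $\gamma^{m+1}$ | Monotonicity and comparison with $\mathcal B^{m+1}$ [1] | $\Delta\ge0$ and the term $n=m+1$ |

*Table 1: Ingredients of the proofs.*

## 6 Examples

Two toy tasks show why we do not pass through $\widetilde{\mathcal G}$ or $\mathcal B^{m+1}$. Both have states $x,y$, maximal step $N=2$ and $V^*=0$. In both we take $q(s,a)=Q^*(s,a)+e(s)$.

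**Random successor.** The next state is uniform, whatever the action. There are two actions. The first pays $0$ at $x$ and $-2$ at $y$, and the second pays the reverse. Let $\widehat\Pi$ consist of the two constant policies, so that at each state one of them agrees with $\pi^*$. With $\bar e=(e(x)+e(y))/2$, formula (3) gives

$$
\mathcal Gq-Q^*=\mathbb E_{s_1}\big[\max\{\gamma e(s_1),\ \gamma^2\bar e\}\big],
\qquad
\widetilde{\mathcal G}q-Q^*=\max\{\gamma\bar e,\ \gamma^2\bar e-\gamma\}.
$$

For $e=(-1,-1)$, these equal $-\gamma^2$ and $-\gamma$. So the operators differ, and the rate $\gamma^2$ fails for $\widetilde{\mathcal G}$.

For $e=(1,-1)$, we get $\mathcal Bq=Q^*$ but $\mathcal Gq=Q^*+\gamma/2$. So Theorem 4 of [1] fails for the operator (2). The first inequality of Lemma 1 there, $\|\mathcal Gq-\mathcal Gq'\|\le\|\mathcal Bq-\mathcal Bq'\|$, fails as well, with $q'=Q^*$.

**Stay or switch.** Transitions are deterministic. Staying pays $0$, and switching state pays $-\gamma/2$. Let $\widehat\Pi$ contain only the optimal policy, which always stays. For $e=(-1,0)$ we have $q\le Q^*$, yet

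$$
\mathcal Gq(x,\text{stay})=-\gamma^2<-\gamma^2/2=\mathcal B^2q(x,\text{stay}).
$$

So the step $\mathcal Gq\ge\mathcal B^{m+1}q$ in the original proof of the rate fails, even with an optimal behavior policy. The rate itself holds by Theorem 1(c).

## 7 Conclusion

The error of a Greedy-Step update is given exactly by (4). Dropping the gaps bounds it from above, and choosing a return without gaps bounds it from below. These two bounds prove the Greedy-Step Equation, the uniqueness of its solution, convergence and the exponential rate.
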